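# Asymptotic Task-Based Quantization with Saturating ADCs: Sharp High-Resolution Limits for Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hardware-limited task-based quantizer passes its input through a linear analog combiner and a bank of identical uniform analog-to-digital converters (ADCs). Shlezinger, Eldar and Rodrigues optimized such systems for large inputs, assuming dithering, no overload, and linear digital recovery. We remove these three assumptions for Gaussian signals whose spectrum satisfies a logarithmic integrability condition. Let $b$ be the bit budget per real degree of freedom of the task, and let first the input size and then $b$ tend to infinity. We minimize over the combiner, the number, resolution and support of the ADCs, and all decoders. The minimal excess mean-squared error (MSE) is asymptotic to $\frac23\Lambda(\ln b)4^{-b}$, where $\Lambda$ is an explicit spectral constant. With linear recovery it is asymptotic to $\frac{4\ln2}{3}\Lambda b\,4^{-b}$, so nonlinear recovery gains an unbounded factor. The gain is attained by spending a vanishing fraction of the ADCs on analog parity checks and repairing saturated samples by least squares. We also compute the limiting MSE of this design at finite rates, and apply the results to massive MIMO channel estimation.

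## I. Introduction

Many receivers digitize a high-dimensional signal only to estimate a related vector, such as a wireless channel. Combining the inputs in analog lets scalar ADCs spend their bits on that vector [2]. For large stationary inputs, Theorem 3 of [1] gives the optimal combiner and a water-filling formula for its MSE. That theorem takes the digital processing to be linear, and models each dithered ADC as a source of additive white noise. The model is exact when the ADC input stays within its support. Gaussian inputs leave every bounded support, and the resulting error dominates when the resolution grows and the support stays fixed.

Later work extended the no-overload analysis to continuous-time signals [3]. In [4], exact MSE expressions that include overload were derived for linear recovery and combiners with uncorrelated outputs. For the related model of two-layer autoencoders, [5] proved tight bounds for linear decoders and odd activations, with weight tying and homogeneous activations assumed for colored sources. For a single Gaussian variable, Hui and Neuhoff [6] showed that the best uniform quantizer with $2^b$ levels has relative MSE asymptotic to $\frac{4\ln 2}{3}b\,4^{-b}$. The factor $b$ is the cost of making overload rare enough. Non-uniform ADCs avoid this factor, but require different hardware.

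In this work we keep the identical uniform ADCs of [1], model their saturation exactly, and allow any digital processing. For Gaussian signals satisfying the spectral condition (1) below, we determine the leading term of the minimal excess MSE at high resolution. The factor $b$ is unavoidable for every linear system, including every realization of [1, Thm. 3]. Nonlinear recovery reduces it to order $\ln b$, and we prove a matching converse, including the constant. The gain requires large inputs: at a fixed input size, the factor $b$ is unavoidable for every decoder. Our optimality statements are asymptotic in $b$. At a fixed rate we compute the MSE of our design, but do not claim that it is optimal.

The design builds on known ideas. Discarding saturated measurements, and deliberately allowing some saturation, was proposed for compressive sensing by Laska et al. [7]; see [8] for a frame-theoretic treatment. Noise amplification under erasures was studied in [9], [10]. Our use of a random rotation follows [5], [11], and Hermite expansions and Schur products were applied to linear decoders in [5]. The new contributions are the sharp law under a total bit budget and a converse covering all combiners, gains, dithers and decoders.

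Section II collects preliminaries, and Section III states the results. Section IV treats massive MIMO, Section V evaluates the formulas, and Section VI concludes. The main proofs are in the Appendix.

Throughout, $\log$ has base 2 and entropies are in nats. We write $Z$ for a standard real Gaussian variable, $Q(t)=\Pr(Z>t)$, and $a^+=\max(a,0)$. The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The pseudoinverse is $X^\dagger$, and $\circ$ is the entrywise product.

## II. Preliminaries in Quantization Theory

**Definition 1 (Uniform ADC).** An ADC with $M\ge2$ levels and support $\gamma$ has spacing $\Delta=2\gamma/M$ and output
$$q(t)=-\gamma+\Delta\Big(\tfrac12+\min\big\{\lfloor (t+\gamma)/\Delta\rfloor^+,\,M-1\big\}\Big).$$
We call the input *saturated* if it lies outside $\mathcal I=[-\gamma+\Delta,\gamma-\Delta)$. The output reveals whether this has happened.

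We use three published results.

* **(F1)** [12]. Let $X$ have independent entries with finite differential entropies, and let $B$ have full row rank. Then $h(BX)\ge h(B\tilde X)$, where $\tilde X$ has independent Gaussian entries with the same entropies.
* **(F2)** [13]. A law at relative entropy $\mathcal K$ from the standard Gaussian law on $\mathbb R^T$ can be coupled to it with mean squared distance at most $2\mathcal K$. The same then holds for the uniform law on a cube of side at most 2, which is the image of the Gaussian law under a 1-Lipschitz bijection.
* **(F3)** [14]. Let $X$ be $\ell\times k$ with i.i.d. $\mathcal N(0,1/n)$ entries, where $k/n\to\kappa_1>0$ and $\ell/n\to\kappa_2>\kappa_1$. Then $\|X^\dagger\|$ is bounded in probability, and $\|X^\dagger\|_F^2/n\to\kappa_1/(\kappa_2-\kappa_1)$ in probability.

## III. Task-Based Quantization with Saturating ADCs

### A. Problem Formulation

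We use the signal model of [1] with Gaussian signals. The desired vector $g\in\mathbb C^{KN}$ and the observation $y\in\mathbb C^{LN}$ are zero-mean and jointly proper Gaussian. The covariance of $y$ is $\Sigma_y\otimes C_N$, where $C_N$ is the Toeplitz matrix of an absolutely summable autocorrelation with $c[0]=1$ and spectrum $s(\omega)$. The minimum MSE (MMSE) estimate is $\tilde g=\mathbb E[g|y]=(\Gamma\otimes I_N)y$. Let $\phi_1,\dots,\phi_K$ be the singular values of $\Gamma\Sigma_y^{1/2}$.

Write the Karhunen–Loève expansion as $\tilde g=\sum_j\lambda_{N,j}\xi_j\mathbf v_j$, with nonincreasing $\lambda_{N,j}$, orthonormal $\mathbf v_j$, and independent standard complex Gaussian $\xi_j$. Let $\lambda(u)$, $0<u<K$, be the nonincreasing rearrangement of $\phi_i\sqrt{s(\omega)}$ with respect to counting measure times $d\omega/2\pi$. The $\lambda_{N,j}$ are uniformly bounded, and Szegő's theorem [15] gives $\lambda_{N,\lceil uN\rceil}\to\lambda(u)$ for almost every $u$.

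Let $\rho$ be the length of $\{u:\lambda(u)>0\}$. We assume
$$\rho>0,\qquad \int_0^\rho(\ln\lambda(u))^2\,du<\infty. \tag{1}$$
For a nonzero task, this says that $\ln s$ is square integrable on $\{s>0\}$. Strictly positive, rational and raised-cosine spectra all qualify.

A *system of rate $R$* consists of the following.

1. A combiner $A\in\mathbb C^{P\times LN}$.
2. A dither $d\in\mathbb C^P$, independent of $(g,y)$ and otherwise arbitrary. It may be zero.
3. $2P$ identical uniform ADCs acting on the real and imaginary parts of $Ay+d$, where $2P\log M\le NLR$.
4. A decoder $\hat g$, which is any measurable function of the ADC outputs and $d$.

We place no other restriction on $P$, $M$, $\gamma$ or the variances of the ADC inputs. A system is *linear* if $\hat g$ is affine in the $2P$ outputs for each value of $d$. All the hardware-limited systems of [1] are linear.

By orthogonality, the average MSE is the average MMSE plus the *excess MSE* $\mathbb E|\tilde g-\hat g|^2/(KN)$. Denote the infimum of the excess MSE over all systems by $\mathcal E_N(R)$, and over linear systems by $\mathcal E_N^{\rm lin}(R)$. Finally, set
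$$b=\frac{LR}{2\rho},\qquad \Lambda=\frac1{K\rho}\Big(\int_0^\rho\lambda(u)\,du\Big)^2 .$$

### B. Minimal MSE at High Resolution

**Theorem 1.** *Fix a Gaussian model satisfying (1), and let $b\to\infty$. Then*
$$\lim_{N\to\infty}\mathcal E_N(R)=\frac23\,\Lambda\,(\ln b)\,4^{-b}\Big(1+O\Big(\frac{\ln\ln b}{\ln b}\Big)\Big), \tag{2}$$
$$\lim_{N\to\infty}\mathcal E^{\rm lin}_N(R)=\frac{4\ln2}{3}\,\Lambda\, b\,4^{-b}\Big(1+O\Big(\frac1{\ln b}\Big)\Big). \tag{3}$$
*Here $\lim$ stands for either the upper or the lower limit. Both laws are attained without dither.*

*Proof:* See Appendices B and C.

Nonlinear recovery therefore improves on the best linear system by a factor asymptotic to $2\ln2\cdot b/\ln b$. The theorem also determines the loss relative to vector quantization.

**Corollary 1.** *Let $\lambda_{\rm a}$ and $\lambda_{\rm g}$ be the arithmetic and geometric means of $\lambda$ on $(0,\rho)$. Under the assumptions of Theorem 1, the ratio of (2) to the excess MSE of the optimal vector quantizer is asymptotic to $\frac23(\lambda_{\rm a}/\lambda_{\rm g})^2\ln b$.*

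*Proof:* The optimal vector quantizer encodes $\tilde g$ [1, Thm. 1]. By reverse water-filling, its excess MSE is $K^{-1}\int_0^\rho\min(\theta,\lambda^2)$, where $\int_0^\rho(\log(\lambda^2/\theta))^+=2\rho b$. Dominated convergence gives $\theta\sim\lambda_{\rm g}^24^{-b}$ and an excess MSE asymptotic to $\rho\theta/K$. Since $\Lambda=\rho\lambda_{\rm a}^2/K$, the claim follows. ∎

In particular, the bounded ratio obtained in [1, Example 2] depends on neglecting overload.

The order of the limits in Theorem 1 matters, as the next proposition shows.

**Proposition 1.** *Fix $N$, and let $n_N\ge1$ be the number of positive $\lambda_{N,j}$. Put $b_N=NLR/(2n_N)$ and $\Lambda_N=(\sum_j\lambda_{N,j})^2/(KNn_N)$. As $R\to\infty$,*
$$\mathcal E_N(R)\ge(1-o(1))\,\tfrac{4\ln2}{3}\,\Lambda_N\,b_N\,4^{-b_N}.$$

*Proof:* See Appendix C.

### C. System Design

Fix $M$, $\gamma$, $u_0\in(0,\rho]$ and a redundancy $\varepsilon\ge0$ with $2u_0(1+\varepsilon)\log M\le LR$. We consider two designs. Each has a rescaled ADC output $v(\cdot)$ and an effective noise level $D$.

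* **Linear design.** Take $\varepsilon=0$, $v=q/\mathbb E[Zq(Z)]$ and $D=\mathbb E(v(Z)-Z)^2$.
* **Repair design.** Take $M\ge4$ and $\varepsilon>p/(1-p)$, where $p=\Pr(Z\notin\mathcal I)$. Set
$$v=\frac{\mathbb E[Z^2;Z\in\mathcal I]}{\mathbb E[Zq(Z);Z\in\mathcal I]}\,q,\qquad \sigma^2=\mathbb E[(v(Z)-Z)^2;Z\in\mathcal I],$$
$$D=\sigma^2\Big(1+\frac{2-p}{1-p}\cdot\frac{p}{\varepsilon(1-p)-p}\Big). \tag{4}$$

Choose $\zeta$ so that $\frac D{u_0}\int_0^{u_0}(\zeta\lambda-1)^+du=1$. Put $n=\lfloor u_0N\rfloor$ and $a_j=D(\zeta\lambda_{N,j}-1)^+$ for $j\le n$. Independently draw a Haar orthogonal matrix $U\in\mathbb R^{n\times n}$ and a matrix $G\in\mathbb R^{\lfloor\varepsilon n\rfloor\times n}$ with i.i.d. $\mathcal N(0,1/n)$ entries.

Let $x$ be $\sqrt2$ times the real part of $(\xi_1,\dots,\xi_n)$. The imaginary part is processed with the same matrices, so the combiner is complex-linear in $y$.

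1. *Analog combining.* Form $w_j=\sqrt{a_j}\,x_j$, then $z=Uw$ and the parity checks $c=Gz$. Quantize $z$ and $c$ without dither.
2. *Recovery of $z$.* In the linear design, set $\hat z=v(z)$. In the repair design, let $S$ index the saturated entries of $z$ and $J$ the unsaturated entries of $c$, and set
$$\hat z_{S^c}=v(z_{S^c}),\qquad \hat z_S=G_{J,S}^\dagger\big(v(c_J)-G_{J,S^c}\hat z_{S^c}\big).$$
In the repair design only, replace $\hat z$ by zero if $|\hat z|^2>(2+D)n$.
3. *Estimation.* Set $\hat x_j=\sqrt{a_j}\,(U^T\hat z)_j/(a_j+D)$. Insert the resulting estimates of $\xi_1,\dots,\xi_n$ in the expansion of $\tilde g$, and estimate the other coefficients by zero.

**Theorem 2.** *For the Gaussian model and either design, the excess MSE averaged over $(U,G)$ converges, as $N\to\infty$, to*
$$\frac1K\int_0^{u_0}\frac{\lambda^2}{(\zeta\lambda-1)^++1}\,du+\frac1K\int_{u_0}^K\lambda^2\,du. \tag{5}$$
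*Hence some deterministic sequence of systems does at least as well. When $u_0=\rho$, (5) is at most $\Lambda D$.*

*Proof:* See Appendix A.

Expression (5) has the water-filling form of [1, Thm. 3]. The idealized noise level $4\kappa/(3M^2)$ used there is replaced by $D$, which accounts for saturation exactly.

Formula (4) also explains the logarithm in (2). Redundancy costs about $\varepsilon b$ bits per ADC, so we can afford $\varepsilon$ slightly below $1/b$. The repair error is negligible when $p\ll\varepsilon$, which requires only $\gamma^2\approx2\ln b$.

## IV. Application: Massive MIMO Channel Estimation

In the network of [1, Sec. IV], base station $l$ has $N$ antennas and serves $K$ users, who send orthogonal pilots of length $L$. Channels and noise are Gaussian. With attenuations $d_{l,m,u}>0$ and noise power $\sigma_W^2$, the singular values of $\Gamma\Sigma_y^{1/2}$ are given there by
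$$\phi_{l,u}^2=\frac{L\,d_{l,l,u}^4}{\sigma_W^2+L\sum_m d_{l,m,u}^2}.$$

**Corollary 2.** *Suppose that the antenna correlation is absolutely summable and that its spectrum satisfies $\ln s_l\in L^2[0,2\pi]$. Then the minimal excess MSE in channel estimation obeys (2) and (3), with*
$$b=\frac{LR}{2K},\qquad \Lambda=\Big(\frac1K\sum_{u=1}^K\phi_{l,u}\Big)^2\Big(\frac1{2\pi}\int_0^{2\pi}\sqrt{s_l(\omega)}\,d\omega\Big)^2 .$$

*Proof:* Here $\rho=K$ and (1) holds, so Theorem 1 applies. ∎

Long pilots make $b$ large at moderate rates. For the values $L=40$ and $K=10$ used in [1], we have $b=2R$.

## V. Numerical Results and Discussion

The table evaluates $4^bD$ for the two designs. The linear design uses $M=2^b$ and approximately its best support. The repair design uses $\varepsilon=b/\log M-1$, and is evaluated with $\sigma^2\approx(1-p)\Delta^2/12$. These approximate values are not used in the proofs.

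| $b$ | Linear: $\gamma$ | Linear: $4^bD$ | Repair: $(M,\gamma)$ | Repair: $4^bD$ | Gain |
|---|---|---|---|---|---|
| 8 | 3.94 | 5.7 | (230, 3.25) | 5.0 | 0.6 dB |
| 12 | 5.00 | 9.0 | (3700, 3.40) | 5.3 | 2.3 dB |
| 16 | 5.94 | 12.4 | (59400, 3.50) | 5.5 | 3.5 dB |

The redundancy is below 2% in each case. Convergence in (2) is slow, so (4) and (5) should be used at practical resolutions. As in [1], $M$ need not be a power of two. The gains concern the excess MSE and do not affect the MMSE floor.

## VI. Conclusions

For large Gaussian inputs satisfying (1), we determined the high-resolution limit of task-based quantization with identical uniform ADCs. Saturation costs a factor of order $b$ under linear recovery, and of order $\ln b$ under optimal recovery. A few analog parity checks and a least-squares step attain the optimal leading constant. We do not determine the exact optimum over all decoders at a fixed rate.

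## Appendix

### A. Proof of Theorem 2

The $a_j$ are bounded and their average tends to one, so $|z|^2/n=|w|^2/n\to1$ in $L^2$.

**Lemma 1.** *In probability, $|\hat z-z|^2/n\to D$ and $z^T(\hat z-z)/n\to0$.*

*Proof:* The vector $z$ is distributed as a standard Gaussian vector times a scalar tending to one. Hence
$$\frac1n\sum_jF(z_j)\to\mathbb EF(Z) \tag{6}$$
for every $F$ with finitely many discontinuities and at most quadratic growth. To see this, bound $F(at)$ by its infimum and supremum over $a$ near one. Since $\mathbb E[Z(v(Z)-Z)]=0$ in the linear design, (6) proves the lemma in that case.

For the repair design, first ignore the final replacement by zero. Put $\chi(t)=(v(t)-t)1_{\mathcal I}(t)$ and $e=\chi(z)$, so that $\mathbb E[Z\chi(Z)]=0$. By (6),
$$\frac{|S|}n\to p,\quad \frac{|e|^2}n\to\sigma^2,\quad \frac{z^Te}n\to0,\quad \frac{|z_S|^2}n\to\vartheta^2:=\mathbb E[Z^2;Z\notin\mathcal I].$$

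Condition on $z$, and let $\bar z$ be $z_S/|z_S|$, extended by zeros. The triples $(c_i,\sqrt n(G\bar z)_i,(Ge)_i)$ are i.i.d. centered Gaussian. Their covariance tends to that of
$$(Z,\ \vartheta Z+\sqrt{1-\vartheta^2}\,Z',\ \sigma Z''),$$
where $Z,Z',Z''$ are independent standard Gaussians. Put $f=(G\bar z)_J$ and $r=(\chi(c)-Ge)_J$. By the law of large numbers, $|f|^2$ has a positive limit, and
$$\frac{|J|}n\to\varepsilon(1-p),\qquad \frac{|r|^2}{|J|}\to\sigma^2\frac{2-p}{1-p},\qquad \frac{f^Tr}{\sqrt n}\to\varepsilon\vartheta\,\mathbb E[Z\chi(Z)]=0. \tag{7}$$

Consider the space of vectors supported on $S$ and orthogonal to $\bar z$. It is orthogonal to $z$, $\bar z$ and $e$, so the restriction of $G$ to it is independent of $(J,f,r)$. Let $X$ consist of the rows $J$ of this restriction, in an orthonormal basis. Given $(J,f,r)$, it is a $|J|\times(|S|-1)$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries.

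With probability tending to one, $[f,X]$ has full column rank, and then $\hat z_S-z_S=G_{J,S}^\dagger r$. Let $\Pi$ project onto the orthogonal complement of the range of $X$. The coordinates of $\hat z_S-z_S$ along $\bar z$ and orthogonal to it are
$$t_0=\frac{f^T\Pi r}{f^T\Pi f},\qquad t=X^\dagger(r-t_0f).$$

The matrices $\Pi$ and $(X^\dagger)^TX^\dagger$ are orthogonally invariant in law. For any such symmetric matrix $W$ and fixed vectors $a,a'$, concentration on the sphere gives
$$a^TWa'=\frac{\operatorname{Tr}W}{|J|}\,a^Ta'+o_P(\|W\||a||a'|).$$
Since $\operatorname{Tr}\Pi/|J|$ has a positive limit, (7) yields $t_0=o_P(\sqrt n)$. Using (F3) as well,
$$\frac{|t|^2}n\to\sigma^2\,\frac{2-p}{1-p}\cdot\frac p{\varepsilon(1-p)-p}.$$
Both claims follow from $|\hat z-z|^2=|e|^2+t_0^2+|t|^2$ and $z^T(\hat z-z)=z^Te+t_0|z_S|$. They imply $|\hat z|^2/n\to1+D$, so the replacement by zero has vanishing probability. ∎

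In both designs $|\hat z|^2=O(n)$ surely, so $|\hat z-z|^2/n$ is uniformly integrable. Split $\nu=U^T(\hat z-z)$ into $\nu_\parallel+\nu_\perp$, parallel and orthogonal to $w$. Lemma 1 gives $\mathbb E|\nu_\parallel|^2=o(n)$ and $\mathbb E|\nu_\perp|^2=Dn+o(n)$.

Given $(x,z,G)$, the vector $\hat z$ is fixed, and $U$ is uniform among the orthogonal maps sending $w$ to $z$. Thus $\nu_\perp$ has conditional mean zero and conditional covariance $\frac{|\nu_\perp|^2}{n-1}(I-ww^T/|w|^2)$. Since
$$\hat x_j-x_j=\frac{\sqrt{a_j}\,\nu_j-Dx_j}{a_j+D},$$
we obtain
$$\sum_{j\le n}\lambda_{N,j}^2\,\mathbb E(\hat x_j-x_j)^2=\sum_{j\le n}\frac{\lambda_{N,j}^2D}{a_j+D}+o(n).$$
The real and imaginary parts each contribute half of this quantity. Adding the omitted coefficients and dividing by $KN$ gives (5) in the limit.

When $u_0=\rho$, the equation for $\zeta$ gives $1/\zeta\le D\lambda_{\rm a}$. The first integrand in (5) is at most $\lambda/\zeta$, so (5) is at most $\rho\lambda_{\rm a}^2D/K=\Lambda D$. ∎

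### B. A Finite-Dimensional Converse

We first treat quantizers with infinite range. The lemma shows that if almost all eigenvalues of the input covariance are large, no decoder can remove much of the rounding noise.

**Lemma 2.** *Let $x\sim\mathcal N(0,I_n)$, $F\in\mathbb R^{T\times n}$, $t\in\mathbb R^T$ and $k=\lfloor Fx+t\rfloor$. Let $\alpha_1,\dots,\alpha_T$ be the eigenvalues of $FF^T$, let $\Sigma=\mathbb E\operatorname{Cov}(x|k)$, and let $0<\tau\le1$.*

*(i) $H(k)\le\frac12\sum_j\ln\big(2\pi e(\alpha_j+\tau^{-2})\big)+\frac32T\tau$.*

*(ii) Suppose that at most $m$ of the $\alpha_j$ are below $\tau^{-4}$, and put $\mathcal K=3T\tau+m\ln(5/\tau^2)$. For $0<\delta<1$, at most $48\mathcal K/\delta^2$ eigenvalues of $F\Sigma F^T$ are below $(1-\delta)^2/12$.*

*Proof:* Let $\theta=Fx+t-k$, and let $V$ be uniform on $[0,1]^T$ and independent of $x$. Then $H(k)=h(k+V)=h(Fx+V-\theta)$, and $|V-\theta|^2\le T$. Bound this entropy by the cross-entropy with $\mathcal N(0,W)$, where $W=FF^T+\tau^{-2}I$. Minkowski's inequality gives
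$$H(k)\le\tfrac12\ln\det(2\pi W)+\tfrac T2(1+\tau)^2,$$
which implies (i).

The vector $\theta'=\theta+\tau V$ lies in $[0,1+\tau]^T$. By (F1),
$$h(\theta'|k)\ge h(Fx+\tau V)-H(k)\ge\tfrac12\sum_j\ln(2\pi e\alpha_j+\tau^2)-H(k).$$
By (i), the mean relative entropy of the law of $\theta'$ given $k$, with respect to the uniform law on this cube, is at most
$$\tfrac52T\tau+\frac12\sum_j\ln\frac{2\pi e(\alpha_j+\tau^{-2})}{2\pi e\alpha_j+\tau^2}\le\mathcal K .$$
Here an index with $\alpha_j\ge\tau^{-4}$ contributes at most $\tau/2$, and any other index at most $\ln(5/\tau^2)$.

Apply (F2) for each value of $k$. This gives a vector $V'$, uniform on the cube and independent of $k$, with $\mathbb E|\theta'-V'|^2\le2\mathcal K$. Since $|\theta-\theta'|^2\le\mathcal K/3$, we have $\mathbb E|\theta-V'|^2\le4\mathcal K$.

The covariance of $\theta-\mathbb E[\theta|k]$ is $F\Sigma F^T$. Let $\Pi$ project onto its $r$ eigenvectors with eigenvalues below $(1-\delta)^2/12$. Independence of $V'$ and $k$, followed by Minkowski's inequality, gives
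$$\sqrt{r/12}\le\big(\mathbb E|\Pi(V'-\mathbb E[\theta|k])|^2\big)^{1/2}\le(1-\delta)\sqrt{r/12}+2\sqrt{\mathcal K}.$$
This proves (ii). ∎

**Lemma 3.** *Fix $C_0\ge1$. With $x$ and $k$ as in Lemma 2, let $q_i=\min\{k_i^+,M-1\}$, where $M\ge2$ and $T\ln M\le n\beta$. Let $\Psi=\operatorname{diag}(\psi_j)$ satisfy*
$$e^{-\beta/2}\le\psi_j\le C_0,\qquad \sum_j\ln\psi_j\ge-C_0n.$$
*Let $\bar\psi$ be the mean of the $\psi_j$. For a decoder $\hat x(q)$, put $\mu=\mathbb E|\Psi(x-\hat x)|^2/n$. For all large $\beta$,*
$$\mu\ge\tfrac23\bar\psi^2(\ln\beta)e^{-2\beta}\big(1-O(\ln\ln\beta/\ln\beta)\big). \tag{8}$$
*If $\hat x$ is affine, or if $n<\beta/(5\ln\beta)$, then*
$$\mu\ge\tfrac43\bar\psi^2\beta e^{-2\beta}\big(1-O(1/\ln\beta)\big). \tag{9}$$
*The threshold on $\beta$ and the implied constants depend only on $C_0$.*

*Proof:* Put $\delta=1/\ln\beta$. We may assume $\mu\le\beta^2e^{-2\beta}$, since otherwise both bounds hold. Discard the zero rows of $F$. For each remaining row $f_i$, set
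$$z_i=f_i^Tx/|f_i|,\qquad \eta_i=M/(2|f_i|).$$
Thus $\eta_i$ is the support of ADC $i$ in units of its input standard deviation. Whatever the offset $t_i$, the output $q_i$ is constant and extreme on one of the half-lines $\pm z_i\ge\eta_i$.

**Step 1: the number of ADCs is close to $n$.** The Gaussian maximum-entropy bound gives
$$H(q)\ge\sum_j\ln\psi_j-\tfrac n2\ln\mu\ge n\beta-2n\ln\beta. \tag{10}$$
Since $T\le2n\beta$, the thresholds define at most $2n\beta M$ hyperplanes. These cut $\mathbb R^n$ into at most $(2e\beta M)^n$ regions, so (10) gives $\ln M\ge\beta-4\ln\beta$.

The projection of $x$ on $\ker F$ is independent of $q$, so $n\mu\ge(n-T)e^{-\beta}$. Together with $T\ln M\le n\beta$, these bounds yield
$$1-\beta^2e^{-\beta}\le\frac Tn\le1+\frac{5\ln\beta}\beta,\qquad \beta-4\ln\beta\le\ln M\le\beta+\frac1\beta. \tag{11}$$

**Step 2: most ADCs have a wide support.** Let $p_i=\Pr(q_i\in\{0,M-1\})$. Then $p_i\ge Q(\eta_i)$ and $H(q_i)\le\ln3+(1-p_i)\ln M$. Summing over $i$ and using (10) and (11) gives $\sum_ip_i\le4n\ln\beta/\beta$.

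Define
$$\eta_0^2=2\ln\beta-14\ln\ln\beta,\qquad \mathcal G=\{i:\eta_i\ge\eta_0\}.$$
For large $\beta$ we have $Q(\eta_0)\ge(\ln\beta)^6/\beta$. Hence $|\mathcal G^c|\le4\delta^5n$.

**Step 3: the rounding noise cannot be removed.** By (10),
$$H(k_{\mathcal G})\ge H(q)-|\mathcal G^c|\ln M\ge|\mathcal G|\ln M-2n\ln\beta.$$
Let $\alpha_j$ be the eigenvalues of $F_{\mathcal G}F_{\mathcal G}^T$, and let $m_0$ count those below $M^{2-2\delta}$. Since $|f_i|\le M/2$ on $\mathcal G$, we have $\sum_j(1+\alpha_j)\le TM^2$. Apply Lemma 2(i) with $\tau=1$, and use $\ln a\le a$ for the eigenvalues not counted by $m_0$:
$$-2n\ln\beta-3T\le\frac12\sum_j\ln\frac{1+\alpha_j}{M^2}\le T-m_0\delta\ln M.$$
Hence $m_0=O(n(\ln\beta)^2/\beta)$, which is at most $\delta^5n$.

By interlacing, $FF^T$ has at most $5\delta^5n$ eigenvalues below $M^{2-2\delta}$. Lemma 2(ii) therefore applies with $\tau=\delta^5$ and $\mathcal K=O(\delta^4n)$. It shows that at most $\delta n$ eigenvalues of $F\Sigma F^T$ are below $c_\delta^2:=(1-\delta)^2/12$.

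**Step 4: from supports to MSE.** We claim that if $\eta_i\ge\eta$ on a set $\mathcal H$ omitting only $O(\delta)n$ indices, then
$$\mu\ge(1-O(\delta))\,\tfrac13\bar\psi^2\eta^2e^{-2\beta}. \tag{12}$$

By Step 3, interlacing and (11), the matrix $F_{\mathcal H}\Sigma^{1/2}$ has $r\ge(1-O(\delta))n$ singular values that are at least $c_\delta$. Thus there is a matrix $Y$ with $\|Y\|\le1/c_\delta$ such that $W=YF_{\mathcal H}\Sigma^{1/2}$ has $r$ orthonormal rows.

The matrix $E=\Sigma^{1/2}W^TYF_{\mathcal H}$ is idempotent of rank $r$. If $\Pi$ is the orthogonal projection on its range, then $E\Pi=\Pi$, so $\|\Psi E\|_*\ge\|\Psi\Pi\|_*$. By interlacing, the last norm is at least the sum of the $r$ smallest $\psi_j$. Since $\psi_j\le C_0$ and $\bar\psi\ge e^{-C_0}$, that sum is $(1-O(\delta))n\bar\psi$.

Also $\operatorname{Tr}(\Psi\Sigma\Psi)\le n\mu$, because $\hat x$ is a function of $k$. Therefore
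$$(1-O(\delta))n\bar\psi\le\|\Psi E\|_*\le\|\Psi\Sigma^{1/2}\|_F\,\|YF_{\mathcal H}\|_F\le\sqrt{n\mu}\;\frac{\sqrt T\,M}{2\eta c_\delta}.$$
Squaring and using (11) proves (12). Taking $\mathcal H=\mathcal G$ and $\eta=\eta_0$ proves (8).

**Step 5: affine decoders.** Let
$$\mathcal B=\{i\in\mathcal G:\eta_i^2<(4-12\delta)\ln M\}.$$
By (11) and (12), bound (9) follows once we show that $|\mathcal B|=O(\delta)n$.

For $i\in\mathcal G$, write $q_i-\mathbb Eq_i=\mathbb E[z_iq_i]\,(z_i+e_i)$. The coefficient $\mathbb E[z_iq_i]$ is positive. The residual $e_i$ is uncorrelated with $x$ and has variance $\nu_i>0$. On one of the intervals $\pm z_i\in[\eta_i,\eta_i+1]$, it equals a constant minus $z_i$. Hence
$$\nu_i\ge\frac{e^{-(\eta_i+1)^2/2}}{12\sqrt{2\pi}}\ge M^{-2+5\delta}\qquad(i\in\mathcal B). \tag{13}$$

Write $z_{\mathcal G}=\bar Fx$, and put $C=\bar F\bar F^T$ and $\Omega=\operatorname{Cov}(e)$. We construct three subspaces of $\mathbb R^{\mathcal G}$, each of codimension $O(\delta)n$.

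*First subspace.* Expand $e_i$ in normalized Hermite polynomials of $z_i$, with coefficients $h_{i,l}$ for $l\ge2$. Then $\Omega_{ij}=\sqrt{\nu_i\nu_j}\,(C\circ\Theta)_{ij}$, where
$$\Theta_{ij}=\frac1{\sqrt{\nu_i\nu_j}}\sum_{l\ge2}h_{i,l}h_{j,l}C_{ij}^{\,l-1}.$$
This matrix has unit diagonal, and is positive semidefinite by the Schur product theorem.

Since $|f_i|\le M$ on $\mathcal G$, Step 3 gives $C\succeq M^{-2\delta}(I-\Pi_0)$ for an orthogonal projection $\Pi_0$ of rank at most $m_0$. Thus $C\circ\Theta\succeq M^{-2\delta}(I-\Pi_0\circ\Theta)$. The matrix $\Pi_0\circ\Theta$ is positive semidefinite with trace at most $m_0$. Consequently, on a subspace of codimension at most $2m_0$,
$$a^T\Omega a\ge\tfrac12M^{-2\delta}\sum_i\nu_ia_i^2. \tag{14}$$

*Second subspace.* Put $\tau_0=M^{-2+2\delta}$. The nonnegative numbers $\ln(C_0/\psi_j)$ sum to $O(n)$, so only $O(n/(\delta\beta))$ indices have $\psi_j^2<M^{-\delta}$. On the other coordinates, $\operatorname{Cov}(x-\hat x)$ has trace at most $M^\delta n\mu\le2n\beta^2M^{-2+\delta}$. By interlacing, the number of eigenvalues of $\operatorname{Cov}(x-\hat x)$ above $\tau_0$ is at most
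$$O(n/(\delta\beta))+2n\beta^2M^{-\delta}\le\delta n.$$

Write $\hat x=x_0+B(z_{\mathcal G}+e)+B'q_{\mathcal G^c}$. Intersect $\ker B'^T$ with the span of the eigenvectors whose eigenvalues are at most $\tau_0$. The resulting space has dimension $n-O(\delta)n$. For $v$ in this space and $a=B^Tv$,
$$|v-\bar F^Ta|^2+a^T\Omega a=\operatorname{Var}\big(v^T(x-\hat x)\big)\le\tau_0|v|^2.$$
In particular $|\bar F^Ta|\ge|v|/2$, so $v\mapsto a$ is injective. Its image has codimension $O(\delta)n$ by (11), and on this image
$$a^T\Omega a\le4\tau_0\,a^TCa. \tag{15}$$

*Third subspace.* Since $\operatorname{Tr}C\le T$, we have $a^TCa\le|a|^2/\delta$ on a subspace of codimension at most $\delta T$.

Suppose that a nonzero vector supported on $\mathcal B$ lies in all three subspaces. Then (13)–(15) give
$$\tfrac12M^{-2+3\delta}\le4M^{-2+2\delta}/\delta,$$
which is false for large $\beta$. So $|\mathcal B|$ is at most the sum of the three codimensions, as required.

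**Step 6: small dimension.** If $n<\beta/(5\ln\beta)$, then (11) forces $T=n$. The hypotheses on $\Psi$ give $\min_j\psi_j\ge e^{-O(n)}\ge e^{-O(\delta\beta)}$.

Take any $i$ with $\eta_i^2\le4\beta$, and a unit vector $v$ orthogonal to the other $n-1$ rows of $F$. Suppose that $q_i$ is constant on $z_i\ge\eta_i$; the other case is symmetric. The event
$$\mathcal A=\{z_i\ge\eta_i+1,\ |v^Tx|\le3\sqrt\beta\}$$
has probability at least $Q(\eta_i+1)/2$.

For $x\in\mathcal A$, the inputs $x$ and $x+v$ give the same outputs. Their weighted squared errors therefore sum to at least $|\Psi v|^2/2$. The Gaussian density at $x+v$ is at least $e^{-3\sqrt\beta-1/2}$ times that at $x$. Integrating over $\mathcal A$ gives
$$n\mu\ge\exp\big(-\eta_i^2/2-O(\delta\beta)\big).$$
Since $n\mu\le\beta^3e^{-2\beta}$, every ADC satisfies $\eta_i^2\ge4\beta(1-O(\delta))$. Now (12) gives (9). ∎

### C. Proofs of Theorem 1 and Proposition 1

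Put $\beta=b\ln2$, so that $e^{-2\beta}=4^{-b}$.

**Reduction to Lemma 3.** Fix $n_c$ with $\lambda_{N,n_c}>0$. Let $x\in\mathbb R^{2n_c}$ collect $\sqrt2$ times the real and imaginary parts of $\xi_1,\dots,\xi_{n_c}$. The observation $y$ is a linear function of $x$ plus an independent Gaussian remainder.

Condition on this remainder and on the dither. The ADC inputs become affine functions of $x$, and a linear decoder remains affine. The excess MSE is at least $n_c/(KN)$ times the mean of the quantity $\mu$ in Lemma 3. Here $n=2n_c$, the matrix $\Psi$ lists each of $\lambda_{N,1},\dots,\lambda_{N,n_c}$ twice, and the rate parameter is
$$\beta'=\frac{NLR\ln2}{2n_c}=\frac{\rho N}{n_c}\,\beta.$$
The bounds of Lemma 3 do not depend on the offsets, so they survive averaging.

For fixed $N$, take $n_c=n_N$. For large $R$, the hypotheses of Lemma 3 hold and $n<\beta'/(5\ln\beta')$. Thus (9) proves Proposition 1.

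**Lower bounds in Theorem 1.** By (1) and Chebyshev's inequality, $\lambda(u)<e^{-\beta/4}$ only on a subset of $(0,\rho)$ of measure $O(\beta^{-2})$. Take $\rho'=\rho-C_1\beta^{-2}$ with $C_1$ a sufficiently large constant, and let $n_c=\lfloor\rho'N\rfloor$. For large $N$, we then have $\lambda_{N,n_c}\ge e^{-\beta/2}\ge e^{-\beta'/2}$.

By bounded convergence, the mean of the $\ln\psi_j$ tends to $\rho'^{-1}\int_0^{\rho'}\ln\lambda$, which is bounded uniformly in $\beta$. Hence Lemma 3 applies with $C_0$ independent of $\beta$. As $N\to\infty$,
$$\beta'\to\beta+O(1/\beta),\qquad \frac{n_c}{KN}\,\bar\psi^2\to\Lambda\big(1+O(\beta^{-2})\big).$$
Bounds (8) and (9) now give the lower bounds in (2) and (3).

**Upper bounds in Theorem 1.** By Theorem 2 with $u_0=\rho$, it suffices to bound $D$. On each of the $M$ cells of width $\Delta$ in $[-\gamma,\gamma]$, the function $q(t)-t$ has Lebesgue mean zero and mean square $\Delta^2/12$. The Gaussian density and its product with $t$ have bounded variation. So, over any union $\mathcal C$ of these cells,
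$$\mathbb E[(q(Z)-Z)^2;Z\in\mathcal C]\le\frac{\Delta^2}{12}(1+O(\Delta)),\qquad \mathbb E[Z(q(Z)-Z);Z\in\mathcal C]=O(\Delta^2). \tag{16}$$

For the linear design, take $M=\lfloor e^\beta\rfloor$ and $\gamma^2=4\beta$. Inputs outside the support contribute $O(e^{-2\beta})$ to $D_0=\mathbb E(q(Z)-Z)^2$, so
$$D_0\le\tfrac43\beta e^{-2\beta}(1+O(1/\beta)).$$
If $\varrho$ is the correlation coefficient of $Z$ and $q(Z)$, then $1-\varrho^2\le D_0$. Thus $D=\varrho^{-2}-1\le D_0/(1-D_0)$, which completes the proof of (3).

For the repair design, take
$$\varepsilon=\frac1{\beta\ln\beta},\qquad M=\lfloor e^{\beta/(1+\varepsilon)}\rfloor,\qquad \gamma^2=2\ln\big(\beta(\ln\beta)^2\big).$$
The rate constraint holds, $M=e^\beta(1-O(1/\ln\beta))$, and $p=2Q(\gamma-\Delta)\le2\varepsilon/\ln\beta$. By (16), $v=(1+O(\Delta^2))q$, and hence $\sigma^2\le\frac{\Delta^2}{12}(1+O(\Delta))$. Substituting in (4) gives
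$$D\le\frac{\gamma^2}{3M^2}\Big(1+O\Big(\frac1{\ln\beta}\Big)\Big)=\frac23(\ln b)\,4^{-b}\Big(1+O\Big(\frac{\ln\ln b}{\ln b}\Big)\Big).$$
This completes the proof of (2). ∎
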